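# Limits of branch and bound and decomposition for random partial inverse assignment problems in which weights can only be increased

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the partial inverse assignment problem with only weight increases, a leader raises edge weights as little as possible so that a required edge enters a minimum-weight perfect matching. Ley and Merkert proved this problem $\mathcal{NP}$-complete and described a branch-and-bound scheme and a decomposition method for it. We determine how both methods scale on random bipartite graphs with $n+1$ vertices per side, constant edge density and continuous uniform weights. One edge is required, and its weight is at least a constant fraction of the weight range. With high probability, the primal and dual bounds at the root differ by a factor of only $1+O(1/n)$. Nevertheless, for every $\varepsilon>0$ there is $c>0$ such that, with probability at least $1-\varepsilon$, proving optimality with these dual bounds takes $2^{cn}$ nodes under every branching rule. Conversely, $2^{O(n)}$ nodes suffice. The decomposition needs $n^{n/2}2^{-O(n)}$ follower solutions with high probability, however they are selected, and terminates after $n^{n/2}2^{O(n)}$ of them. None of the results uses a complexity assumption.

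**Keywords:** Bilevel Optimization, Inverse Problems, Branch and Bound, Random Assignment Problem

**Mathematics Subject Classification:** 90C27, 90C57, 90C60, 60C05

## 1 Introduction

A partial inverse combinatorial problem asks for the cheapest change of a follower's weights after which some optimal follower solution contains prescribed elements. Ley and Merkert [12] study the version in which weights can only go up. They show that the resulting partial inverse assignment problem (PIAP-W+) is $\mathcal{NP}$-complete with a single required edge. They also propose a branch-and-bound scheme whose bounds are built on the cheapest completion of a partial solution.

Their experiments on random assignment instances leave two observations unexplained. First, the scheme either finishes at the root or exceeds the time limit, and finishing at the root becomes rarer as the density grows [12, Section 5.3.2]. Second, a decomposition that generates one follower solution per iteration was too slow to be included in the comparison [12, Section 5.1]. Worst-case hardness does not tell us whether a better branching rule, or a better choice of follower solutions, would remove these difficulties on random instances.

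The main contribution of this paper is a proof that, asymptotically, neither would. We consider random graphs of constant density with continuous uniform weights and one required edge whose weight is at least a constant fraction of the weight range. For both methods we give a lower bound, together with an upper bound showing that its exponent has the right order, see Table 1. In particular, branch and bound needs fewer nodes than the decomposition needs follower solutions, by a factor of $n^{(1/2-o(1))n}$.

| Quantity | Lower bound | Upper bound | Results |
|---|---|---|---|
| Relative gap at the root | $\Omega(1/n)$ | $O(1/n)$ | Lemma 4.2, Theorem 4.1 |
| Branch-and-bound nodes | $2^{\Omega(n)}$ | $2^{O(n)}$ | Theorems 4.3, 4.1 |
| Follower solutions in the decomposition | $n^{n/2}2^{-O(n)}$ | $n^{n/2}2^{O(n)}$ | Theorem 5.1 |

Table 1: Results for the instances of Section 2.4. The first two lower bounds hold with probability at least $1-\varepsilon$, with constants depending on $\varepsilon$. All others hold with probability tending to one.

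The main difficulty is to show that there is a gap at the root at all, because we have no description of an optimal solution. We identify a configuration on eight vertices that occurs linearly often, and show that the relaxation gains a constant at most of its occurrences. As in [12], ties on the lower level are broken in favour of the leader.

Section 2 defines the problem, the methods and the instances, and reviews the literature. Section 3 collects structural results. Sections 4 and 5 treat branch and bound and the decomposition, respectively.

## 2 Partial inverse assignment with only weight increases (PIAP-W+)

### 2.1 Definition and notation

We are given a bipartite graph with *rows* $I\cup\{u\}$ and *columns* $J\cup\{v\}$, where $|I|=|J|=n$, and weights $d\ge0$. The required edge is $uv$, and $D=d_{uv}$. PIAP-W+ asks for $w\ge0$ with minimal $\sum_e w_e$ such that some minimum-weight perfect matching for $d+w$ contains $uv$. We denote the optimal value by OPT.

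The vertices in $W=I\cup J$ and the edges between them are called *inner*. Edges with exactly one end in $W$ are *outer*. Let $\mathcal M$ be the set of perfect matchings of the inner graph. A cheapest member $M_0$ is a *minimal completion*, and we put $\ell_0=d(M_0)$.

For a vector $\lambda$ on the vertices and $e=ij$, write $\lambda(e)=\lambda_i+\lambda_j$. The *slack* of $e$ is $d_e-\lambda(e)$, and $e$ is *tight* if its slack is zero. A *potential* is a vector $\lambda$ for which $uv$ is tight. We set
$$\Phi(\lambda)=\sum_e(\lambda(e)-d_e)^+,\qquad \sigma(\lambda)=\sum_{q\in W}\lambda_q,\qquad \|\lambda\|^2=\sum_{q\in W}\lambda_q^2 .$$
A *shift* adds a constant on all rows and subtracts it on all columns. It changes no $\lambda(e)$.

If a matching is optimal for $d+w$, it stays optimal when $w$ is set to zero on its edges. By LP duality, the complete inverse problem for $M\cup\{uv\}$ therefore has the value
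$$c_{\mathrm{inv}}(M)=\min\{\Phi(\lambda):\lambda\text{ is a potential that is tight on }M\},$$
and $\mathrm{OPT}=\min_{M\in\mathcal M}c_{\mathrm{inv}}(M)$. A potential is *optimal* if it is tight on some $M\in\mathcal M$ and has $\Phi(\lambda)=\mathrm{OPT}$.

### 2.2 Existing literature

**Inverse and partial inverse problems.** Complete inverse problems with a polynomially solvable lower level are polynomially solvable [1]. So is partial inverse assignment with unrestricted modifications [17]. Grüne et al. [11] prove $\Sigma_2^p$-completeness of partial inverse feasibility for many $\mathcal{NP}$-hard lower levels. The decomposition in [12] extends the cutting plane method of Wang [16], which Bodur, Chan and Zhu [2] accelerate by choosing follower solutions more carefully. We are not aware of an earlier average-case analysis of a method for partial inverse problems.

**Branch and bound on random instances.** Classical lower bounds concern knapsack [3] and quadratic assignment [5]. Closest in spirit to our argument is the work of Frieze and Pegden [9] on the Euclidean travelling salesman problem. They use rare local configurations to separate the optimum from its relaxations, and deduce that search trees are large. The preprint [7] combines many near-optimal assignments with an isolated configuration to bound the mean running time of a search for asymmetric tours from below. Our upper bound follows Dey, Dubey and Molinaro [4] in charging nodes to near-optimal solutions.

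**Random assignment.** The use of expansion of cheap edges to control optimal assignments and their duals is taken from Talagrand [15] and Frieze and Sorkin [10]. We need a version for vectors that violate the dual constraints. Removing a few vertices to gain independence is the idea behind the cavity method [13].

### 2.3 Solution approaches

**Branch and bound.** To cover every branching rule, we let a *node* be an arbitrary nonempty set $\mathcal N\subseteq\mathcal M$. Let $F(\mathcal N)$ be the set of edges common to all its members, and let $\ell(\mathcal N)$ be their least weight. Define
$$\beta(\mathcal N)=\min\{\Phi(\lambda):\lambda\text{ is a potential, tight on }F(\mathcal N),\ \sigma(\lambda)\ge\ell(\mathcal N)\}.$$
This is the bound (Req-$(\ell,R^{(i)})$-Relax) of [12, Section 4.3], with all implied edges added to the required set. The other two dual bounds of [12] each omit some of these constraints, so they are at most $\beta$. Also, $\beta(\{M\})=c_{\mathrm{inv}}(M)$.

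Consequently, the nonempty leaves of any finished run cover $\mathcal M$, and each has $\beta\ge\mathrm{OPT}$. This holds for all primal heuristics and all rules for branching, propagation and node selection.

**Decomposition.** For a family $\mathcal Z$ of perfect matchings of the whole graph, the master problem has the value
$$\mu(\mathcal Z)=\min\Big\{\sum_e w_e:\ w\ge0,\ M\in\mathcal M,\ (d+w)(M\cup\{uv\})\le(d+w)(Z)\ \ \forall Z\in\mathcal Z\Big\}.$$
The method solves the master problem and computes a follower optimum for $d+w$. If this matching violates the master solution, it is added to $\mathcal Z$. Otherwise the method stops, and then $\mu(\mathcal Z)=\mathrm{OPT}$.

### 2.4 Instances

Fix constants $0<\rho\le p\le1$, and let $D\in[\rho n,pn]$ be given. Every other row-column pair receives an independent uniform weight in $[0,n]$. Pairs of weight above $pn$ are non-edges, and we reset their weight to $\infty$. Thus edges are present with probability $p$ and have uniform weights. The scale has no influence on either method.

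This is a continuous version of the generator in [12, Section 5.2], which fixes the number of edges and uses integer weights. If $D$ is drawn like the other edge weights, then $D\ge\rho n$ has probability $1-\rho/p$, which can be made arbitrarily close to one.

Throughout, $n$ is sufficiently large. *With high probability* (w.h.p.) means with probability $1-o(1)$, uniformly in $D$. The constant $K$ and the constants in $O(\cdot)$ depend only on $p$ and $\rho$. We take $K$ large enough for all statements in which it appears.

## 3 Structural results

### 3.1 Cheap edges

Let $H$ be a random graph with $m$ rows and $m$ columns, $n/4\le m\le n$, with weights distributed as above.

**Lemma 3.1.** *There is an integer constant $t_0$ such that w.h.p., uniformly in $m$, the following holds for all $t\in[t_0,pn]$. Let $S$ and $T$ be vertex sets on opposite sides with*
$$|S|\ge ne^{-\sqrt t},\qquad |T|\le\min\{100|S|,\ m/2\}.\tag{1}$$
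*Then at least $t|S|/32$ edges of weight at most $t$ join $S$ to vertices outside $T$.*

*Proof.* By rounding $t$ down, it suffices to find $ts/16$ edges for integer $t$ and $s=|S|\ge ne^{-\sqrt{t+1}}$. For fixed $S$ and $T$, the number of edges is binomial with mean at least $ts/8$. By the Chernoff bound it is below $ts/16$ with probability at most $e^{-ts/64}$.

The set $T$ is a union of 100 sets of size at most $s$. So the number of pairs $(S,T)$ is at most
$$2(en/s)^{101s}\le 2e^{101s(1+\sqrt{t+1})}\le2e^{ts/128}$$
if $t_0$ is large. There are at most $n^2$ pairs $(t,s)$. Each satisfies $t+1\ge(\ln n)^2/4$ or $s\ge\sqrt n$, and hence $ts\ge(\ln n)^2/5$. A union bound finishes the proof. □

We call $H$ *expanding* if it has this property.

**Lemma 3.2.** *If $H$ is expanding and $(\ln n)^2\le t\le pn$, the edges of weight at most $t$ contain a $\lfloor t/32\rfloor$-regular spanning subgraph. In particular, $H$ has a perfect matching.*

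*Proof.* By the max-flow min-cut theorem, a $k$-regular spanning subgraph exists if all sets $S,S'$ on opposite sides are joined by at least $k(|S|+|S'|-m)$ edges. We may assume $|S|+|S'|>m$ and $|S|\le|S'|$. Then $S$ and the complement $T$ of $S'$ satisfy (1). This gives $t|S|/32$ edges, and $|S|\ge|S|+|S'|-m$. □

We will also count cheap matchings. A sum of $k$ independent weights is at most $Ln$ with probability at most $L^k/k!$. Hence, on $k+k$ vertices,
$$\mathbb E\big[\text{number of perfect matchings of weight at most }Ln\big]\le L^k.\tag{2}$$

### 3.2 Vectors that are tight on a matching

**Lemma 3.3.** *Let $H$ be expanding. Let $x\in\mathbb R^{V(H)}$ be tight on a perfect matching $M$ of $H$, and suppose $\varphi=\sum_{e\in E(H)}(x(e)-d_e)^+\le n^2$. Then some shift of $x$ has squared norm $O(n+\varphi)$. If $\varphi=0$, then also $\sum_{e\in M}d_e^4=O(n)$.*

In particular, an optimal dual solution of least norm for the assignment problem on $H$ has squared norm at most $Kn$. An optimal assignment has $\sum_e d_e^4\le Kn$ and, by Hölder's inequality, weight at most $Kn$.

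*Proof.* Let $h(t)$ be the number of edges with $x(e)-d_e\ge t$. Then $\int_0^\infty h(t)\,dt=\varphi$ and $th(t)\le\varphi$.

**Claim.** Let $t\ge t_0$, and let $S,T$ satisfy (1). Suppose that $x_i+x_j\ge2t$ for all $i\in S$ and all $j\notin T$ on the opposite side. Then $|S|\le K_1h(t)/t$, where $K_1=1024/p^2$.

Indeed, (1) also holds for $t'=\min\{t,pn\}$, since $ne^{-\sqrt{pn}}<1$. Lemma 3.1 gives $h(t)\ge t'|S|/32$. If $t'=pn$, then $n^2\ge th(t)\ge tpn/32$, so $t\le32n/p$. In either case $t'\ge p^2t/32$, which proves the claim.

**Values above the median.** Shift $x$ so that zero is a median of its row values. Let $N(t)$ be the number of rows with $x_i\ge t$. For $t\ge t_0$, let $S$ consist of the rows with $x_i\ge3t$ and $T$ of the columns with $x_j\le-t$. The $M$-partner of a column in $T$ has value at least $t$. Thus $|T|\le N(t)\le m/2$. Either (1) fails or the claim applies, so
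$$N(3t)\le N(t)/100+ne^{-\sqrt t}+K_1h(t)/t .$$
For $k\in\{2,4\}$ let $Y_k=\int_0^\infty t^{k-1}N(t)\,dt=\frac1k\sum_{\text{rows }i}(x_i^+)^k$. Multiplying by $t^{k-1}$ and integrating over $t\ge t_0$ yields
$$3^{-k}Y_k\le Y_k/100+O(n)+K_1\int_{t_0}^\infty t^{k-2}h(t)\,dt .$$
As $3^4<100$, we get $Y_2=O(n+\varphi)$, and $Y_4=O(n)$ if $\varphi=0$. The same bounds hold for the columns, with values measured from their own median.

**The medians.** Let $2t$ be the sum of the two medians, which is invariant under shifts. Suppose $t\ge t_0$. Apply the claim with $S$ the rows at or above their median and $T$ the columns strictly below theirs. It gives $n/8\le K_1\varphi/t^2$. In all cases, therefore, $(t^+)^2=O(1+\varphi/n)$.

Now shift so that both medians equal $t$. Then $\sum_q(x_q^+)^2=O(n+\varphi)$, and $\sum_q(x_q^+)^4=O(n)$ if $\varphi=0$. For $ij\in M$, tightness gives $-x_i\le x_j^+$, $-x_j\le x_i^+$ and $d_{ij}\le x_i^++x_j^+$. Both assertions follow. □

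### 3.3 Optimal potentials

Almost all of the leader's cost arises on outer edges. Define the convex, piecewise linear function
$$\Psi(\alpha)=\sum_{j\in J}(\alpha-d_{uj})^++\sum_{i\in I}(D-\alpha-d_{iv})^+ .$$
Let $\Psi^*$ be its minimum, attained at $\alpha^*$.

**Lemma 3.4.** *W.h.p. the following statements hold. They also hold w.h.p. for the instance obtained by deleting four fixed inner rows and four fixed inner columns.*

1. *$\Psi^*=(1/4+o(1))D^2$ and $c_{\mathrm{inv}}(M_0)\le\Psi^*+Kn$.*
2. *Every potential satisfies $\Phi(\lambda)\ge\Psi^*+\sigma(\lambda)-Kn$.*
3. *Every optimal potential of least norm satisfies $\|\lambda\|^2\le Kn$ and $\lambda_u,\lambda_v\in[D/3,2D/3]$.*

*Proof.* We may assume that the inner graph is expanding. The function $\Psi$ is $n$-Lipschitz. Chebyshev's inequality on a grid therefore shows that w.h.p.
$$\Psi(\alpha)=\tfrac12\big(\alpha^2+(D-\alpha)^2\big)+o(n^2)\quad\text{uniformly for }\alpha\in[0,D].\tag{3}$$
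For a potential $\lambda$, let $\varphi$ be the contribution of the inner edges to $\Phi(\lambda)$. Then
$$|\Phi(\lambda)-\Psi(\lambda_u)-\varphi|\le\sum_{q\in W}|\lambda_q|\le\sqrt{2n}\,\|\lambda\| .\tag{4}$$

1. The value of $\Psi^*$ follows from (3) and convexity. Take an optimal dual solution of least norm for the inner assignment problem, and extend it by $\lambda_u=\alpha^*$ and $\lambda_v=D-\alpha^*$. This potential is tight on $M_0$ and has $\varphi=0$. Now apply Lemma 3.3 and (4).

2. Since zero is a subgradient of $\Psi$ at $\alpha^*$, there are sets $A\subseteq\{i:d_{iv}\le D-\alpha^*\}$ and $B\subseteq\{j:d_{uj}\le\alpha^*\}$ of equal size that contain all indices with strict inequality. Thus
$$\Psi^*=|A|D-\sum_{i\in A}d_{iv}-\sum_{j\in B}d_{uj}.$$
One of the two thresholds is at most $n/2$, so $|A|\le2n/3$ w.h.p. The sets $A,B$ depend only on outer weights. By Lemmas 3.1–3.3, the graph on $W\setminus(A\cup B)$ therefore has w.h.p. a perfect matching $M'$ of weight $O(n)$. Sum $\lambda(e)-d_e$ over $M'$, the edges from $A$ to $v$ and the edges from $u$ to $B$. This gives $\Phi(\lambda)\ge\Psi^*+\sigma(\lambda)-d(M')$.

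3. Here $\varphi\le\mathrm{OPT}\le n^2$. Shifts preserve optimality, so Lemma 3.3 gives $\|\lambda\|^2=O(n+\varphi)$. By (4) and part 1,
$$\big(\Psi(\lambda_u)-\Psi^*\big)+\varphi\le O(n)+O\big(\sqrt{n(n+\varphi)}\big).$$
Hence $\varphi=O(n)$, $\|\lambda\|^2=O(n)$ and $\Psi(\lambda_u)\le\Psi^*+O(n)$. By (3), $\Psi$ equals $(5/18+o(1))D^2$ at $D/3$ and at $2D/3$. As $5/18>1/4$, convexity places $\lambda_u$ between these two points. The same then holds for $\lambda_v=D-\lambda_u$. □

## 4 Branch and bound for PIAP-W+

### 4.1 Primal and dual bounds at the root

**Theorem 4.1.** *For the instances of Section 2.4, w.h.p. $\mathrm{OPT}=(1/4+o(1))D^2$ and $c_{\mathrm{inv}}(M_0)-\beta(\mathcal M)=O(n)$. Moreover, w.h.p. Algorithm 2 of [12] creates $2^{O(n)}$ nodes if it always branches on the edges at an uncovered vertex.*

*Proof.* By Lemma 3.4,
$$\Psi^*-Kn\le\beta(\mathcal M)\le\mathrm{OPT}\le c_{\mathrm{inv}}(M_0)\le\Psi^*+Kn .$$
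The algorithm starts with the incumbent $c_{\mathrm{inv}}(M_0)$. It branches only at nodes that contain $M_0$ or whose bound (Req-$(\ell,R^{(i)})$-Relax) is below the incumbent. In both cases, part 2 of Lemma 3.4 shows that the node contains a matching of weight at most $2Kn$. By (2) and Markov's inequality, there are w.h.p. at most $n(2K)^n$ such matchings. Each lies in at most $n+1$ nodes, and each node has at most $n$ children. □

### 4.2 A gap at the root

The next lemma gives a solution of the root relaxation that is cheaper than OPT and also exceeds the required value of $\sigma$.

**Lemma 4.2.** *For every $\varepsilon>0$ there is $\gamma>0$ such that, with probability at least $1-\varepsilon$, some potential $\lambda'$ satisfies*
$$\Phi(\lambda')\le\mathrm{OPT}-\gamma n,\qquad\sigma(\lambda')\ge\ell_0+\gamma n,\qquad\|\lambda'\|^2=O(n).$$

We obtain $\lambda'$ by changing an optimal potential on many short, nearly isolated paths. The optimal potential depends on all weights, so it could conceivably be large exactly at the neighbours of these paths. Most of the proof serves to exclude this.

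*Proof.* Order $\mathbb R^W$ first by norm and then lexicographically. Let $\lambda^*$ be an optimal potential whose restriction to $W$ is least, and let it be tight on $M^*\in\mathcal M$. Let $\pi^*$ be the least optimal dual solution of the inner assignment problem. If $\mathcal M\ne\emptyset$, both exist, because the sets in question are finite unions of polyhedra.

**Construction of gadgets.** Let $C\ge48$ be a constant, to be chosen below. Consider a tuple $g=(g_1,\dots,g_8)$ of distinct inner vertices, with rows in the odd positions and columns in the even ones. Its *path edges* are $g_1g_2,\dots,g_7g_8$. All other inner row-column pairs with an end in $g$ are its *cross pairs*. We call $g$ a *gadget* if

1. its path edges have weight at most 1,
2. its cross pairs have weight greater than $C$,
3. the outer pairs at $g_1,g_3,g_4,g_6$ have weight at most $D/4$ (they are *near*), and
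4. the outer pairs at $g_2,g_5,g_7,g_8$ have weight greater than $3D/4$ (they are *far*).

Let $M_g=\{g_1g_2,g_3g_4,g_5g_6,g_7g_8\}$ be the unique perfect matching of the path.

A gadget is a connected component of the graph of inner edges of weight at most $C$. So distinct gadgets are vertex-disjoint. Their expected number is
$$\Gamma=(1+o(1))\,n\,e^{-8C}\Big(\frac D{4n}\Big)^4\Big(1-\frac{3D}{4n}\Big)^4\ge2\gamma n$$
for some $\gamma=\gamma(C,\rho)>0$.

Resampling one weight changes the number of gadgets by at most 2. For an inner pair, a change requires the old or the new weight to be at most $C$. The Efron–Stein inequality [14] bounds the variance by half the sum of the expected squared changes, which is $O(Cn)$. Hence w.h.p. there are at least $3\Gamma/4$ gadgets.

Call a gadget *good* if $\mathcal M\neq\emptyset$ and

- all its cross pairs have slack at least 4 under $\pi^*$, and
- in case $M_g\subseteq M^*$, they also have slack at least 4 under $\lambda^*$.

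**Claim.** Conditional on being a gadget, a fixed tuple $g$ is good with probability at least $1-6K/C-o(1)$.

Under this conditioning, the weights remain independent. The instance without the vertices of $g$, which we call the *rest*, has its original distribution. We reveal all weights except those of the cross pairs. From the revealed weights we define two vectors $\tilde\lambda$ and $\tilde\pi$.

**Decoupled problems.** Obtain $\tilde\Phi$ from $\Phi$ by deleting the terms of the cross pairs and the far pairs, and by replacing $(\lambda(e)-d_e)^+$ with $\lambda(e)-d_e$ on the near edges. Then $\tilde\Phi\le\Phi$. Let $P$ be the set of potentials that are tight on some $M\in\mathcal M$ with $M_g\subseteq M$. This set is a product of a set for the rest and a set for $g$.

Two near edges end in $u$ and two in $v$, and $\lambda_u+\lambda_v=D$. Writing $\lambda_k$ for $\lambda_{g_k}$, we see that on $P$ the function $\tilde\Phi$ is the sum of a constant, the objective of the rest, and
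$$f=\lambda_1+\lambda_3+\lambda_4+\lambda_6+\sum_{e\in\{g_2g_3,\,g_4g_5,\,g_6g_7\}}(\lambda(e)-d_e)^+ .$$
Bound the first two positive parts from below by their arguments, and the third by zero. Tightness on $M_g$ gives
$$f\ge d_{g_1g_2}+2d_{g_3g_4}+d_{g_5g_6}-d_{g_2g_3}-d_{g_4g_5}.$$
Equality holds if all seven path edges are tight. With $\lambda_1=0$, this choice has entries of absolute value at most 7, and so has norm at most 20.

Let $\tilde\lambda$ be a minimizer of $\tilde\Phi$ over $P$ whose restriction to $W$ is least. The feasible set, the objective and the squared norm all separate. Thus $\tilde\lambda$ is an optimal potential of least norm on the rest, and its entries on $g$ have absolute value at most 20.

Let $\tilde\pi$ be the least optimal dual solution of the inner assignment problem with the cross pairs deleted. This problem separates as well, and making all path edges tight is optimal on $g$. So the entries of $\tilde\pi$ on $g$ also have absolute value at most 20.

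By Lemmas 3.1–3.4, w.h.p. both vectors exist, both have squared norm at most $Kn$ on the inner vertices of the rest, and $\tilde\lambda_u,\tilde\lambda_v\in[D/3,2D/3]$. Assume that this is the case.

**Revealing the cross pairs.** A cross pair with both ends in $g$ has slack at least $C-40\ge4$. A cross pair with an end $q$ outside $g$ has slack below 4 under $\tilde\lambda$ with probability at most
$$\frac{(\tilde\lambda_q+24-C)^+}{n-C}\le\frac{(\tilde\lambda_q-C/2)^+}{n-C}\le\frac{\tilde\lambda_q^2}{2C(n-C)} .$$
Each such $q$ lies in four cross pairs, so these probabilities sum to at most $3K/C$. The same holds for $\tilde\pi$. Suppose now that all cross pairs have slack at least 4 under both vectors.

Then $\tilde\pi$ is feasible for the dual of the full inner problem. It is the least optimum over a larger feasible set, so $\pi^*=\tilde\pi$.

Under $\tilde\lambda$, the far pairs have positive slack and the near edges have negative slack. Hence $\Phi(\tilde\lambda)=\tilde\Phi(\tilde\lambda)$. If $M_g\subseteq M^*$, then $\lambda^*\in P$, and
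$$\tilde\Phi(\tilde\lambda)\le\tilde\Phi(\lambda^*)\le\Phi(\lambda^*)\le\Phi(\tilde\lambda)=\tilde\Phi(\tilde\lambda).$$
So each of $\lambda^*$ and $\tilde\lambda$ is optimal for both problems. Both were selected by the same order, and therefore they agree on $W$. This proves the claim.

**Changing the potential.** By the claim and Markov's inequality, the probability that more than $\Gamma/4$ gadgets fail to be good is at most $24K/C+o(1)$. Since $K$ does not depend on $C$, we can choose $C$ with $24K/C\le\varepsilon/2$. With probability at least $1-\varepsilon$, there are then at least $\Gamma/2\ge\gamma n$ good gadgets and Lemma 3.4 applies to $\lambda^*$.

In that event, all inner entries of $\lambda^*$ have absolute value at most $\sqrt{Kn}$. So near edges have slack at most $-D/13$ and far pairs have slack at least $D/13$. We obtain $\lambda'$ by modifying $\lambda^*$ at every good gadget as follows.

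*Case 1: $M_g\subseteq M^*$.* Lower $g_1$ and $g_3$ by 2, raise $g_2$ by 2, and raise $g_8$ by 3. This increases $\sigma$ by 1. The terms of the near edges at $g_1$ and $g_3$ drop by 4 in total. The only path edge whose term can grow is $g_7g_8$, by at most 3. Only columns are ever raised, so the cross pairs and far pairs at $g_2$ and $g_8$ keep positive slack. Hence $\Phi$ drops by at least 1.

*Case 2: $M_g\not\subseteq M^*$.* Lower $g_1$ by 1. Then $\sigma$ drops by 1 and $\Phi$ drops by at least 1.

Let $n_1$ and $n_2$ count the good gadgets in the two cases. In Case 2, $M^*$ contains a cross pair of $g$, which has slack at least 4 under $\pi^*$. An edge meets at most two gadgets, so
$$\sigma(\lambda^*)=d(M^*)=\ell_0+\sum_{e\in M^*}(d_e-\pi^*(e))\ge\ell_0+2n_2 .$$
Altogether, $\sigma(\lambda')\ge\ell_0+n_1+n_2$ and $\Phi(\lambda')\le\mathrm{OPT}-n_1-n_2$. No entry has changed by more than 3, so $\|\lambda'\|^2=O(n)$. □

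### 4.3 Lower bound for every branching rule

**Theorem 4.3.** *For every $\varepsilon>0$ there is $c=c(\varepsilon,p,\rho)>0$ such that, for all large $n$, an instance from Section 2.4 has the following property with probability at least $1-\varepsilon$. Every family of nodes that covers $\mathcal M$, and whose members all satisfy $\beta(\mathcal N)\ge\mathrm{OPT}-cn$, has at least $2^{cn}$ members.*

By Section 2.3, this bounds the number of leaves of every run, even if an optimal solution is known from the start. The proof constructs a random, nearly minimal matching that is unlikely to contain any given large edge set. It then shows that a node containing this matching can only be pruned after linearly many edges have been fixed.

*Proof.* Apply Lemma 4.2 with $\varepsilon/4$ to obtain $\gamma$ and $\lambda'$. For $q\in W$, let
$$X_q=\sum_{\text{inner }e\ni q}\max\{1,d_e\}^{-2}.$$
This is a sum of independent variables in $[0,1]$ with total mean at most 2, so $\mathbb E\,e^{X_q}\le e^4$. The $X_q$ on one side are independent. By Chebyshev's inequality, $\sum_qX_q^8=O(n)$ w.h.p.

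**Construction of a random matching.** Let $\delta\in(0,1/2)$ be a small constant. *Mark* each inner edge independently with probability $\delta$. Define $d'$ by giving each marked edge a new uniform weight in $[pn,pn/(1-\delta)]$. Then $d'\ge d$, and on the inner graph $(1-\delta)d'$ has the same distribution as $d$. Let $M\in\mathcal M$ be optimal for $d'$, with value $\ell_0'$. We call $M$ *suitable* if it has no marked edge and
$$\sum_{e\in M}d_e^4\le16Kn,\qquad d(M)\le\ell_0+\gamma n/2 .$$

By Lemma 3.3, w.h.p. $\sum_{e\in M}(d'_e)^4\le16Kn$ and $\ell'_0\le2Kn$. The first inequality also excludes marked edges. Next, $\ell_0'$ is distributed as $\ell_0/(1-\delta)$, where both values are infinite if $\mathcal M=\emptyset$. Therefore the nonnegative variable
$$\min\{\ell'_0,2Kn\}-\min\{\ell_0,2Kn\}$$
has mean at most $2\delta Kn$. By Markov's inequality, $M$ fails to be suitable with probability at most $4\delta K/\gamma+o(1)$.

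Choose $\delta$ with $4\delta K/\gamma\le\varepsilon/4$. Then, for all instances outside a set of probability $\varepsilon/2+o(1)$, the matching $M$ is suitable with conditional probability at least $1/2$. With probability at least $1-\varepsilon$, an instance has this property, admits $\lambda'$ and satisfies $\sum_qX_q^8=O(n)$. We fix such an instance.

**Claim.** There is a constant $\kappa>0$ with the following property. If a node $\mathcal N$ contains a suitable matching and $|F(\mathcal N)|\le\kappa n$, then $\beta(\mathcal N)\le\mathrm{OPT}-\gamma n/2$.

Let $M\in\mathcal N$ be suitable, and let $U$ be the set of end vertices of $F(\mathcal N)\subseteq M$. Choose a constant $\theta\ge1$ such that
$$\sum_{q\in W}(\lambda'_q-\theta)^+\le\|\lambda'\|^2/(4\theta)\le\gamma n/4 .$$
Define $\lambda''$ in two steps. First truncate all inner entries of $\lambda'$ from above at $\theta$. Then give both ends of each $e\in F(\mathcal N)$ the value $d_e/2$. The result is tight on $F(\mathcal N)$. If $2\kappa\theta\le\gamma/4$, it also satisfies
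$$\sigma(\lambda'')\ge\sigma(\lambda')-\gamma n/4-\theta|U|\ge\ell_0+\gamma n/2\ge d(M)\ge\ell(\mathcal N).$$
Hence $\beta(\mathcal N)\le\Phi(\lambda'')$.

The truncation does not increase $\Phi$. To bound the second step, put $\tau_q=\max\{2\theta,d_e\}$ for each end $q$ of an edge $e\in F(\mathcal N)$. The term of the outer edge at $q$ grows by at most $\tau_q+|\lambda'_q|$. Charge each inner edge $a$ that meets $U$ to an end $q\in U$ with largest $\tau_q$. Then $\lambda''(a)\le\tau_q$, so its term is at most
$$(\tau_q-d_a)^+\le\tau_q^3\max\{1,d_a\}^{-2}.$$
It follows that
$$\Phi(\lambda'')-\Phi(\lambda')\le\sum_{q\in U}\big(\tau_q^3X_q+\tau_q+|\lambda'_q|\big).$$
If $\kappa\theta^4\le1$, suitability gives $\sum_{q\in U}\tau_q^4=O(n)$. By Hölder's inequality,
$$\sum_{q\in U}\tau_q^3X_q\le\Big(\sum_{q\in U}\tau_q^4\Big)^{3/4}\Big(\sum_{q\in W}X_q^8\Big)^{1/8}|U|^{1/8}=O(\kappa^{1/8}n).$$
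In the same way, the other two sums are $O(\kappa^{3/4}n)$ and $O(\kappa^{1/2}n)$. For small $\kappa$ the total is at most $\gamma n/2$. This proves the claim.

**Counting nodes.** Let $c<\gamma/2$, and consider a family of $L$ nodes as in the theorem. Whenever the random matching is suitable, it lies in a member $\mathcal N$ of the family. By the claim, $|F(\mathcal N)|>\kappa n$, and no edge of $F(\mathcal N)$ is marked. A fixed set of more than $\kappa n$ edges is unmarked with probability at most $e^{-\delta\kappa n}$. Thus $1/2\le Le^{-\delta\kappa n}$. The theorem follows with $c=\min\{\gamma/4,\delta\kappa\}$. □

### 4.4 Single-level reformulations

Theorem 4.3 also applies to plain branching on the follower variables in the two single-level reformulations of [12, Section 2.5]. By this we mean that the node relaxation omits the complementarity or indicator constraints of all unfixed variables.

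To see this, take a potential attaining $\beta(\mathcal N)$. We may assume $\sigma(\lambda)=\ell(\mathcal N)$. This is automatic if $F(\mathcal N)$ is a perfect matching, and otherwise we lower the entry of an uncovered vertex. Let the follower variables describe $uv$ together with a cheapest member of $\mathcal N$. Put $w_e=(\lambda(e)-d_e)^+$, and set the variables that represent products $w_ey_e$ to zero. This point is feasible for both node relaxations and has value $\beta(\mathcal N)$.

Hence adding the bounds of [12] to these relaxations does not avoid exponential trees. The argument makes no claim about a solver's own cutting planes or presolving.

## 5 Decomposition for PIAP-W+

**Theorem 5.1.** *For the instances of Section 2.4, each of the following holds w.h.p.*

1. *Let $t=t(n)$ satisfy $(\ln n)^2\le t\le\sqrt n$. Every family $\mathcal Z$ with $|\mathcal Z|\le(t/100)^n$ has $\mu(\mathcal Z)\le6t^2n$.*
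2. *Every family $\mathcal Z$ with $\mu(\mathcal Z)=\mathrm{OPT}$ has more than $(\rho\sqrt n/600)^n$ members.*
3. *Every run of the decomposition stops after at most $(36\sqrt n)^n$ iterations.*

The first two parts allow arbitrary families. They therefore cover adding several follower solutions per iteration, as well as selection rules like those in [2]. Unlike Theorem 4.3, they also rule out good approximate bounds. With $2^{O(n)}$ follower solutions, the master value is still $O(n\ln^4n)$, whereas $\mathrm{OPT}=\Theta(n^2)$.

*Proof.* 1. By Lemma 3.2, the inner edges of weight at most $t$ contain a $k$-regular spanning subgraph with $k=\lfloor t/32\rfloor$. By the theorem of Egorychev [6] and Falikman [8], a $k$-regular bipartite graph on $n+n$ vertices has at least $n!(k/n)^n$ perfect matchings. So at least $(k/e)^n\ge(t/88)^n$ matchings $M\in\mathcal M$ use only edges of weight at most $t$.

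Write $\bar M=M\cup\{uv\}$, and call $M$ *close* to $Z$ if $|\bar M\setminus Z|<n/t$. Given $Z$, the set $\bar M\setminus Z$ determines $M$. So at most $(n+2)^{2n/t}=e^{o(n)}$ matchings are close to $Z$. If $|\mathcal Z|\le(t/100)^n$, one of the matchings counted above is therefore close to no member of $\mathcal Z$.

For this matching $M$, set $w=0$ on $\bar M$ and $w_e=(2t-d_e)^+$ elsewhere. For $Z\in\mathcal Z$, let $h=|Z\setminus\bar M|=|\bar M\setminus Z|\ge n/t$. Then
$$(d+w)(Z)-(d+w)(\bar M)\ge2th-(th+D)\ge n-D\ge0 .$$
So $(w,M)$ is feasible for the master problem. W.h.p. at most $3tn$ edges have weight at most $2t$, and then $\sum_ew_e\le6t^2n$.

2. Apply part 1 with $t=\rho\sqrt n/6$. Then $6t^2n\le D^2/6$, which is less than OPT by Theorem 4.1.

3. An optimal master solution has $\sum_ew_e\le\mathrm{OPT}\le n^2$. It also has $w_{uv}=0$, since lowering this entry preserves feasibility. A regular bipartite graph decomposes into perfect matchings. By Lemma 3.2, there are thus $\lfloor\sqrt n/32\rfloor$ disjoint members of $\mathcal M$ whose edges have weight at most $\sqrt n$. One of them has $w$-weight at most $33n^{3/2}$. Together with $uv$, it has modified weight at most $35n^{3/2}$.

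Every generated follower optimum therefore has $d(Z)\le35n^{3/2}$, and none is added twice. We apply (2) separately to the matchings with and without $uv$. The expected number of candidates is at most $(35\sqrt n)^n+(35\sqrt n)^{n+1}$. Markov's inequality finishes the proof. □

## 6 Conclusion

On dense random assignment instances with continuous uniform weights and one required edge, the bounds of Ley and Merkert leave a relative gap of order $1/n$ at the root. Any fixed relative tolerance is therefore met by these bounds at once, while an exact proof takes $2^{\Theta(n)}$ nodes. Changes to branching, node selection or primal heuristics can only improve the constant in this exponent. A subexponential method needs a stronger relaxation, and the gadgets of Section 4.2 show a local pattern that it has to handle. The decomposition is much weaker on the same instances. It needs $n^{(1/2+o(1))n}$ follower solutions even if they are selected optimally.

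Our results are asymptotic, and the constant in Theorem 4.3 is very small. They agree with the observations in [12], but do not predict running times at the sizes tested there. We have not treated vanishing edge densities or integer weights from a fixed range. It also remains open whether Theorem 4.3 holds w.h.p. for a single constant $c$, and whether a different algorithm solves these instances exactly in polynomial time w.h.p.

## References

[1] R. K. Ahuja and J. B. Orlin. Inverse optimization. *Operations Research*, 49(5):771–783, 2001.

[2] M. Bodur, T. C. Y. Chan, and I. Y. Zhu. Inverse mixed integer optimization: Polyhedral insights and trust region methods. *INFORMS Journal on Computing*, 34(3):1471–1488, 2022.

[3] V. Chvátal. Hard knapsack problems. *Operations Research*, 28(6):1402–1411, 1980.

[4] S. S. Dey, Y. Dubey, and M. Molinaro. Branch-and-bound solves random binary IPs in poly(n)-time. *Mathematical Programming*, 200:569–587, 2023.

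[5] M. E. Dyer, A. M. Frieze, and C. J. H. McDiarmid. On linear programs with random costs. *Mathematical Programming*, 35:3–16, 1986.

[6] G. P. Egorychev. The solution of van der Waerden's problem for permanents. *Advances in Mathematics*, 42:299–305, 1981.

[7] Exact asymmetric TSP in polynomial expected time. Preprint, arXiv:2612.33861, 2026.

[8] D. I. Falikman. Proof of the van der Waerden conjecture on the permanent of a doubly stochastic matrix. *Matematicheskie Zametki*, 29:931–938, 1981.

[9] A. Frieze and W. Pegden. Separating subadditive Euclidean functionals. *Random Structures & Algorithms*, 51(3):375–403, 2017.

[10] A. Frieze and G. B. Sorkin. The probabilistic relationship between the assignment and asymmetric traveling salesman problems. *SIAM Journal on Computing*, 36(5):1435–1452, 2007.

[11] C. Grüne, D. Henke, B. Johannes, E. Ley, M. Merkert, J. B. Orlin, and L. Wulf. On the complexity of partial inverse problems. Preprint, arXiv:2612.35701, 2026.

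[12] E. Ley and M. Merkert. Solution methods for partial inverse combinatorial optimization problems in which weights can only be increased. *Journal of Global Optimization*, 93(1):263–298, 2025. Numbering and experiments refer to the preprint of February 13, 2024.

[13] M. Mézard and G. Parisi. Mean-field equations for the matching and the travelling salesman problems. *Europhysics Letters*, 2(12):913–918, 1986.

[14] J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics*, 14(2):753–758, 1986.

[15] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.

[16] L. Wang. Cutting plane algorithms for the inverse mixed integer linear programming problem. *Operations Research Letters*, 37(2):114–116, 2009.

[17] X. Yang and J. Zhang. Partial inverse assignment problems under $l_1$ norm. *Operations Research Letters*, 35(1):23–28, 2007.
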